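# Low bending and low distortion embeddings in bounded codimension: a polylogarithmic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss functional of Braunsmann, Rajković, Rumpf and Wirth asks an encoder to be nearly isometric and nearly flat in a latent space of small dimension. We determine, up to the exponent of a logarithm, how far these demands are compatible. Suppose that a closed Riemannian $m$-manifold embeds smoothly in $\mathbb R^n$. Then an absolute number of additional latent dimensions, independent of $m$ and of the metric, brings the loss with bending weight $\lambda$ down to $\lambda|\log\lambda|^{O(1)}$. This follows from a new isometric embedding theorem: $O(p)$ additional dimensions suffice for a $C^1$ isometric embedding that lies in $W^{\sigma,p}$ for all $\sigma<2$. Conversely, for a generic metric and latent dimension below $m(m-1)/12$, the loss is at least $c\lambda|\log\lambda|^{1+\varepsilon}$.

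## 1 Introduction

Latent codes are useful coordinates for a data manifold if there are few of them and if they retain its geometry. In [1], an encoder $\phi:M\to\mathbb R^l$ of an $m$-dimensional Riemannian manifold is trained with a distortion penalty plus $\lambda$ times a bending penalty. The loss is shown to converge to a local functional $\mathcal E_\lambda$. The intended latent dimension is close to the topological minimum, for instance $l=2m$. That convergence theorem identifies the problem which training approximates. It leaves open whether the problem has good solutions, that is, whether distortion and bending can both be kept low in so few dimensions. This is measured by the optimal value $E_l(\lambda)$ as $\lambda\to0$.

For $l$ of order $m^2$, smooth isometric embeddings exist [11, 18], so $E_l(\lambda)=O(\lambda)$. In [15], the corresponding scaling for non-Euclidean plates is characterized by the existence of $H^2$ isometric immersions. For smaller $l$, one may mollify the irregular embeddings of Nash and Kuiper [12, 17]. A $C^{1,\alpha}$ isometric embedding then gives $E_l(\lambda)\le C\lambda^{2\alpha/(1+\alpha)}$. In [6], every $\alpha<1/(m+2)$ is reached for $l=2m$. In [14], every $\alpha<(1+m(m+1)/k)^{-1}$ is reached on a ball in codimension $k$, and the resulting energy bound is derived for prestrained films. These exponents, like the others surveyed in [14], tend to zero with growing $m$ if $l=O(m)$. In [4], all $\alpha<1$ are obtained, but in a codimension quadratic in $m$. Logarithmic lower bounds are known for conical sheets, see for example [8], where the logarithm comes from a point singularity.

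In this paper we show that

$$c\,\lambda|\log\lambda|^{1+\varepsilon_m}\le E_l(\lambda)\le C\,\lambda|\log\lambda|^{2\theta}\qquad\text{if}\quad 2m+2K\le l<\frac{m(m-1)}{12}\tag{1.1}$$

for a generic smooth metric and small $\lambda$. Here $K$ and $\theta$ are absolute constants, and $\varepsilon_m>0$. More precisely, we obtain the following.

- If $M$ embeds smoothly in $\mathbb R^n$, then every metric on $M$ is induced by an embedding in $\mathbb R^l$, $l\ge n+Kp$, which misses $W^{2,p}$ by only a power of a logarithm (Theorem 1). For arbitrary metrics on spheres or tori, the codimension is thus independent of $m$. The upper bound in (1.1) follows, for every metric.
- If the curvature at one point stays away from all values that the Gauss equation permits in codimension $l-m$, then bending must diverge logarithmically as the distortion vanishes. Generically it diverges like a strictly higher power of the logarithm (Theorem 2).

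The exponents in (1.1) do not match, and our values of $K$ and $\theta$ are far too large for practical use.

The upper bound is proved by convex integration. A tangential displacement concentrates each rank-one part of the metric deficit on thin parallel walls, where a Nash twist removes it. Most points meet few walls, so all directions can share a bounded number of normal vectors. An exact identity reproduces the leading error on the next scale with the same coefficients, and this prevents growth from scale to scale.

Several ingredients come from earlier work. The twists are Nash's [17], smoothing within the iteration follows [7], and deficits of variable size appear in [5]. Removing oscillatory errors by tangential integration by parts is used in [3, 13]. Trading uniform for $L^p$ bounds by concentration is the idea behind intermittent convex integration [2, 16]. The lower bound uses a square function of the type introduced in [9].

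Section 2 fixes the setting. Section 3 contains the construction, with tools in 3.1, the main step in 3.2 and the limit in 3.3. The lower bounds are proved in Section 4, and Section 5 lists open questions.

## 2 The loss functional and the Gauss equation

### 2.1 The low bending and low distortion loss

Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$, with Levi-Civita connection $\nabla$. For maps $u,f$ into Euclidean space, $du\cdot df$ is the symmetrized product of their differentials. For a function $\xi$ we write $d\xi^2=d\xi\otimes d\xi$. The *deficit* of $u$ is

$$D(u)=g-du\cdot du .$$

For each of the three sampling strategies in [1], the limit functional is

$$\mathcal E_\lambda[\phi]=\int_{SM}\gamma(|d\phi(v)|)+\lambda|\nabla^2\phi(v,v)|^2\,dv,\qquad \gamma(t)=\frac{(t^2-1)^2}{t^2+c_0^2},$$

with $c_0>0$ and the normalized measure on the unit tangent bundle $SM$. For $l\ge m$ we set

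$$E_l(\lambda)=\inf\{\mathcal E_\lambda[\phi]:\phi\in H^2(M,\mathbb R^l)\}.$$

We only use that the bending term is comparable to $\lambda\|\nabla^2\phi\|_{L^2}^2$ and that

$$\gamma(t)\le C(t-1)^2,\qquad |t^2-1|\le C\big(\gamma(t)+\gamma(t)^{1/2}\big)\qquad(t\ge0).\tag{2.1}$$

### 2.2 Curvature tensors available in a given dimension

For $\mathbb R^l$-valued symmetric bilinear forms $A,A'$ on $\mathbb R^m$, and for a field $G$ of symmetric matrices, put

$$\begin{aligned}(A\wedge A')_{abcd}&=\tfrac12(A_{ac}\cdot A'_{bd}+A_{bd}\cdot A'_{ac}-A_{ad}\cdot A'_{bc}-A_{bc}\cdot A'_{ad}),\\ \mathcal R(G)_{abcd}&=\tfrac12(\partial_{bc}G_{ad}+\partial_{ad}G_{bc}-\partial_{ac}G_{bd}-\partial_{bd}G_{ac}).\end{aligned}$$

Differentiation gives

$$\mathcal R(dv\cdot dv)=\partial^2v\wedge\partial^2v,\tag{2.2}$$

and by density this holds in distributions for $v\in H^2$. In normal coordinates at $x_0$, the tensor $\mathcal R(g)(0)$ is the Riemann tensor $R(x_0)$.

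Let $\Sigma_k$ be the closure of the set of all $A\wedge A$ with $\mathbb R^k$-valued $A$. Let $\mathcal T_l$ be the closure of the set of all $A\wedge A'$ with $\mathbb R^l$-valued $A,A'$. Both sets are invariant under changes of basis.

**Lemma 1.** *If $l<m(m-1)/12$, the metrics with $R(x_0)\notin\mathcal T_l$ for some $x_0\in M$ are open and dense in the $C^\infty$ topology.*

*Proof.* Openness is clear. The set $\mathcal T_l$ is semialgebraic of dimension at most $lm(m+1)$. It is therefore nowhere dense in the space of curvature tensors, which has dimension $m^2(m^2-1)/12$. Adding a cut-off quadratic polynomial to $g$ changes $R(x_0)$ by any prescribed small curvature tensor. ∎

## 3 Isometric embeddings with polylogarithmic bending

### 3.1 Preliminaries on smoothing and perturbation

Fix a smooth embedding $y:M\to\mathbb R^n$, and let $\xi_1,\dots,\xi_J$ be the functions $y_a+y_b$, $a\le b$. The tensors $d\xi_j^2$ span the symmetric 2-tensors at every point. Put $h=\sum_jd\xi_j^2$. There are smooth, fiberwise linear functionals $L_j$ with

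$$H=\sum_jL_j(H)\,d\xi_j^2\quad\text{for all symmetric }H,\qquad L_j(h)=1.$$

To obtain them, choose a smooth right inverse on $h^\perp$ and extend linearly. Fix $\eta>0$ such that $|H|\le\eta$ implies $|L_j(H)|\le1/4$.

Our maps take values in $\mathbb R^n\times\mathbb C^k$. Let $\mathcal O$ be the set of linear isometries $T_xM\to\mathbb R^n\times\{0\}$, and suppose that $\operatorname{dist}(du,\mathcal O)\le1/2$ in operator norm. Project the last $2k$ real coordinate vectors to the normal space of $u$ and orthonormalize them. This defines a real-linear isometry $\nu=\nu(u)$ of $\mathbb C^k$ into the normal space. For a 1-form $w$, let $Tw$ be the tangent field along $u$ with $Tw\cdot du=w$. Representing 1-forms as vectors in $\mathbb R^n$ by means of $y$, we regard $\nu$ and $T$ as matrices depending smoothly on $(x,du(x))$.

A *scale* is a positive 1-Lipschitz function $\delta$ that is smaller than $1$ and than the injectivity radius. A *weight* is a positive function $a$ that varies by a bounded factor on each ball $B(x,\delta(x)/2)$. We write

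$$F=O_d(a;\delta)\quad\text{if}\quad|\nabla^iF|\le Ca\delta^{-i}\ \text{ for }0\le i\le d,$$

and $F=O(a;\delta)$ if this holds for every $d$. Such a bound persists when $\delta$ is decreased.

**Lemma 2.** *Let $\delta$ be a scale, $d\ge1$ and $0<\mu\le1/2$. There is a linear operation $F\mapsto\bar F$ on functions such that $\bar F$ is smooth and is determined near $x$ by $F|_{B(x,\mu\delta(x))}$. If $|\nabla^iF|\le a\delta^{-i}$ on this ball for $1\le i\le d$ and a weight $a$, then at $x$*

$$\bar F-F=O_d(a\mu^d;\mu\delta),\qquad\nabla^i\bar F=O(a\delta^{-i};\mu\delta)\quad(1\le i\le d),$$

*with constants independent of $\mu$.*

*Proof.* Take a Whitney partition of unity $\psi_\alpha=O(1;\mu\delta)$ subordinate to balls $B(x_\alpha,\mu\delta(x_\alpha)/10)$ of bounded overlap. Let $P_\alpha$ be the Taylor polynomial of $F$ of degree $d-1$ in normal coordinates at $x_\alpha$, and set $\bar F=\sum\psi_\alpha P_\alpha$. Taylor's theorem gives $P_\alpha-F=O_d(a\mu^d;\mu\delta)$, hence the first estimate. Derivatives of $P_\alpha$ of any order above $d$ are bounded by $Ca\delta^{1-d}$, so $P_\alpha-P_{\alpha'}=O(a\mu^d;\mu\delta)$ on overlaps. Writing $\bar F=P_{\alpha'}+\sum\psi_\alpha(P_\alpha-P_{\alpha'})$ gives the second estimate. ∎

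**Lemma 3.** *Let $\delta'=\mu\delta$ with $\mu\le1/2$. Let a weight $a$ and a number $\epsilon$ satisfy $\delta'\le a\le\epsilon$ and $\mu^{12}\le\epsilon\le\mu$. Let $z:M\to\mathbb C^k$ and a 1-form $w$ satisfy*

$$z=O(a\delta';\delta'),\qquad w=O(\epsilon a\delta';\delta'),$$

*and suppose that $\nabla^2u=O_{12}(a/\delta';\delta)$ within distance $\delta'$ of their supports. Smooth $\nu,T$ by Lemma 2 with $d=13$, and put $f=\bar\nu z+\bar Tw$. Then $\bar\nu,\bar T=O(1;\delta')$ on these supports, and*

$$\nabla^2f=\nu\nabla^2z+O_3(\epsilon a/\delta';\delta'),\tag{3.1}$$

$$D(u+f)=D(u)-dz\cdot dz-2\operatorname{sym}\nabla w+2\,\nu z\cdot\nabla^2u+O_3(\epsilon a^2;\delta').\tag{3.2}$$

*Proof.* Since $\delta\le a/\mu\le1$, the chain rule gives $|\nabla^i\nu|+|\nabla^iT|\le C(a/\mu)\delta^{-i}$ for $1\le i\le13$. Lemma 2 yields the bounds on $\bar\nu,\bar T$ and

$$f=f_0+O_5(\epsilon a^2\delta';\delta'),\qquad f_0=\nu z+Tw.$$

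Hence $df=\nu\,dz+O_4(\epsilon a;\delta')$. This gives (3.1) and $df\cdot df=dz\cdot dz+O_3(\epsilon a^2;\delta')$. Finally, $f_0\cdot du=w$ implies $du\cdot df_0=\operatorname{sym}\nabla w-f_0\cdot\nabla^2u$, and $Tw\cdot\nabla^2u=O_3(\epsilon a^2;\delta')$. ∎

### 3.2 Removing the deficit on thin walls

A *state* $(u,\rho,\beta)$ consists of a smooth map $u$ and $C^1$ functions $\rho>0$, $\beta\ge1$ such that, with $\delta=\rho/\beta$,

- **(A1)** $|\nabla\log\rho|+|\nabla\log\beta|\le1/\delta$,
- **(A2)** $|\nabla^{2+d}u|\le\beta\delta^{-d}$ for $0\le d\le12$,
- **(A3)** $|D(u)-\rho^2h|\le\eta\rho^2$, and $|\nabla^dD(u)|\le\rho^2\delta^{-d}$ for $d=1,2,3$.

The next proposition reduces the deficit exponentially on most of $M$, at a polynomial cost in bending.

**Proposition 1.** *Let $p\ge2$, let $s\ge240p$ be an integer, and let $k=2s+4$. Let $\tau>0$ be small, depending only on $M,g,y,p,s$, and put $Q=\lfloor\tau^{-1/2}\rfloor$. For every state with $\rho\le\tau^{150}$ and $\operatorname{dist}(du,\mathcal O)\le1/4$ there is a state $(u',\rho',\beta')$ with*

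$$|u'-u|\le\rho/\beta,\qquad|du'-du|\le\tau^{-2}\rho,\qquad\rho'\le\tau^9\rho,\qquad\beta'\ge\beta,\tag{3.3}$$

$$\|\beta'\|_{L^{2p}}\le\tau^{-201}\|\beta\|_{L^{2p}},\qquad\operatorname{vol}\{\rho'>\tau^Q\rho\}\le C\tau^{s/4}.\tag{3.4}$$

*Proof.* We perform $Q$ steps, numbered $q=0,\dots,Q-1$. Constants depend only on $M,g,y,p,s$ and on the order of differentiation. They can therefore be absorbed by any positive power of $\tau$.

**Scales and walls.** By (A1), $\delta$ is a scale and $\rho$ is a weight. Lemma 2, with $d=1$ and a small fixed $\mu$, gives $\hat\rho=O(\rho;\delta)$ and $\hat\delta=O(\delta;\delta)$ within five percent of $\rho$ and $\delta$. Put

$$\kappa=\tau^{10},\qquad\rho_q=\kappa^q\hat\rho,\qquad\omega_q=\tau^3\rho_q,\qquad r_q=\kappa^{q+10}\hat\delta,\qquad r_{q,t}=\kappa^{q+10}2^t\quad(t\in\mathbb Z).$$

The weights $\Lambda=\omega_q/r_q$ and $B=\tau^{-2}\rho_q/r_{q+3}$ do not depend on $q$, and $\beta\le\kappa^{13}B$.

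Choose $\vartheta,\tilde\vartheta\in C_c^\infty((-1,1),[0,1])$ with $\sum_{t\in\mathbb Z}\vartheta(\cdot-t)^2=1$ and $\tilde\vartheta=1$ on $\operatorname{supp}\vartheta$. Set $\vartheta_t=\vartheta(\log_2\hat\delta-t)$, and define $\tilde\vartheta_t$ likewise. Only finitely many $t$ occur, and at most two at each point. On the support of $\tilde\vartheta_t$, the number $r_{q,t}$ is comparable to $r_q$.

The periodic function $\Xi(\theta)=\tau^{-1/2}\sum_{i\in\mathbb Z}\vartheta((\theta-i)/\tau)$ has mean square one. Let $P$ be the periodic solution of $P''=\Xi^2-1$ with mean zero, so that $|P|,|P'|\le1$. For $1\le q\le Q$ and shifts $\pi_{qjt}\in[0,1]$, to be chosen at the end, define

$$\Theta_{qjt}=\frac{\xi_j}{r_{q,t}}+\pi_{qjt},\qquad F_q^j=\sum_t\vartheta_t^2r_{q,t}^2P(\Theta_{qjt}),\qquad G_q^j=\sum_t\vartheta_t^2\,\Xi(\Theta_{qjt})^2 .$$

Then $F_q^j=O(r_q^2;\tau r_q)$, $dF_q^j=O(r_q;\tau r_q)$ and $G_q^j=O(\tau^{-1};\tau r_q)$. Since $r_q/\delta\le C\kappa^{10}$,

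$$\nabla^2F_q^j=(G_q^j-1)\,d\xi_j^2+O(\kappa^{10};\tau r_q).\tag{3.5}$$

We set $F_0^j=G_0^j=0$.

**Counting walls.** The *wall family* $(q,j,t)$ has the smooth indicator

$$I_{qjt}=\tilde\vartheta_t\sum_{i\in\mathbb Z}\tilde\vartheta\big((\Theta_{qjt}-i)/\tau\big),$$

which equals one wherever $\vartheta_t\,\Xi(\Theta_{qjt})\ne0$. Step $q$ has one *term* $\iota$ for each family $(q+1,j,t)$ and, if $q\ge1$, one for each family $(q,j,t)$. Thus each family is used at most twice. Order all terms, with earlier steps first, and write $I_\iota$ for the indicator of the family of $\iota$. Put

$$Z_\iota=\sum_{\iota'\le\iota}I_{\iota'},\qquad N_q=\sum_{\iota\text{ in steps}<q}I_\iota,\qquad\sigma_q=Q(s+1-N_q)-q,\qquad\Omega_q=\{\sigma_q>0\}.$$

Summing geometric series gives $\nabla N_q=O((\tau r_q)^{-1};\tau r_q)$. The same bound with $r_{q+1}$ holds for $\nabla Z_\iota$ in step $q$.

We will stop the construction where too many walls have accumulated. Let $\chi=\cos(\frac\pi2\chi_*^2)$, where the smooth function $\chi_*$ decreases from $1$ to $0$ on $[1/2,1]$ and is constant on either side. Put $\chi_q=\chi(\sigma_q)$. Then

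$$\chi_q=O(1;\tau^2r_q),\qquad|\nabla(\chi_q^2)|\le C(1-\chi_q^2)^{3/4}/(\tau^2r_q).\tag{3.6}$$

We have $\Omega_0=M$ and $\chi_0=1$. Since $\sigma_{q+1}\le\sigma_q-1$, the sets $\Omega_q$ decrease and $\chi_q=1$ on $\Omega_{q+1}$. Moreover, $\Omega_q$ contains the $\tau^2r_q$-neighborhood of $\operatorname{supp}\chi_q$. All smoothing in step $q$ uses data from this neighborhood only.

**Induction hypotheses.** Starting from $u_0=u$, we construct $u_q$ such that on $\Omega_q$

$$D(u_q)=\sum_j\Big(\zeta_j+\sum_ic_{ij}F_q^i+\omega_q^2G_q^j\Big)d\xi_j^2,\tag{3.7}$$

with the following bounds:

- **(I1)** $|\zeta_j-\rho_q^2|\le\tau\rho_q^2$, and $|\nabla^d\zeta_j|\le\tau^3\omega_q^2(\tau r_q)^{-d}$ for $d=1,2,3$.
- **(I2)** $|c_{ij}|\le q\Lambda^2/Q$, and $|\nabla^dc_{ij}|\le\Lambda^2(r_q/\tau)^{-d}$ for $d=1,2,3$.
- **(I3)** $|\nabla^{2+d}u_q|\le Br_{q+2}^{-d}$ for $0\le d\le12$.

For $q=0$ we weaken the first bound to $|\zeta_j-\rho_0^2|\le\rho_0^2/2$. The hypotheses then hold with $\zeta_j=L_j(D(u))$ and $c_{ij}=0$.

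In step $q$, call a tensor *negligible* if it is $O_3(\kappa^3\rho_q^2;\tau r_{q+1})$. Note that $\kappa^3\rho_q^2=\tau^4\omega_{q+1}^2$, and that every tensor of class $O_3(\kappa^9\rho_q^2;r_{q+3})$ is negligible.

**Moving the deficit to the walls.** Let $\varsigma=r_{q+1}/\tau$. Apply Lemma 2 with $d=3$ to $\zeta_j$, using the scale $\tau r_q$ and $\mu=\tau^8$. Apply it also to $c_{ij}$, using the scale $r_q/\tau$ and $\mu=\kappa$. Both are thus smoothed at scale $\varsigma$. The resulting change in (3.7) is $O_3(\tau^7\omega_{q+1}^2;\varsigma)$, hence negligible. Put

$$\psi_j=\bar\zeta_j-\rho_{q+1}^2+\sum_i\bar c_{ij}F_q^i .$$

Then $\psi_j=O(\rho_q^2;\varsigma)$ and $\psi_j\ge\rho_q^2/3$. By (3.5),

$$\nabla^2\psi_j=\sum_i\bar c_{ij}(G_q^i-1)\,d\xi_i^2+H_j,\qquad H_j=O(\tau\Lambda^2;\varsigma).\tag{3.8}$$

Indeed, the largest contributions to $H_j$ are $\nabla^2\bar\zeta_j$ and $d\bar c_{ij}\cdot dF_q^i$, and Lemma 2 bounds both as stated. Define

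$$w=\tfrac12\sum_j\big(F_{q+1}^j\,d\psi_j-\psi_j\,dF_{q+1}^j\big)=O(\rho_q^2r_{q+1};\tau r_{q+1}).$$

The mixed terms cancel under symmetrization, so that

$$2\operatorname{sym}\nabla w=\sum_j\big(F_{q+1}^j\nabla^2\psi_j-\psi_j\nabla^2F_{q+1}^j\big).$$

Inserting (3.5) and (3.8), we obtain the main identity

$$D(u_q)-2\operatorname{sym}\nabla w=D'+W+\text{negligible terms},\tag{3.9}$$

where, with $c'_{ji}=\bar c_{ij}-L_i(H_j)$,

$$\begin{aligned}D'&=\sum_j\Big(\rho_{q+1}^2+\sum_ic'_{ij}F_{q+1}^i+\omega_{q+1}^2G_{q+1}^j\Big)d\xi_j^2,\\ W&=\sum_j(\psi_j-\omega_{q+1}^2)\,G_{q+1}^j\,d\xi_j^2+\sum_i\Big(\omega_q^2-\sum_j\bar c_{ij}F_{q+1}^j\Big)G_q^i\,d\xi_i^2 .\end{aligned}$$

Thus $D'$ has the form (3.7) again, and its coefficient matrix is the transpose of the old one up to $C\tau\Lambda^2$. Since $C\tau\le1/Q$ and $|\nabla^dc'|\le C\tau\Lambda^2\varsigma^{-d}$ for $d=1,2,3$, the matrix $c'$ satisfies (I2) for $q+1$.

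The two brackets in $W$ are positive and comparable to $\rho_q^2$ and $\omega_q^2$, respectively. For a term $\iota$ of step $q$, let $a_\iota$ be the square root of its bracket, multiplied by $\chi_q\vartheta_t\Xi(\Theta)$ for its family. Writing $\xi_\iota$ for its phase, we get

$$\chi_q^2W=\sum_\iota a_\iota^2\,d\xi_\iota^2,\qquad a_\iota=O(\tau^{-1}\rho_q;\tau r_{q+1}).$$

**Sharing the normal directions.** For integers $\alpha\ge0$ put $a_{\iota\alpha}=\vartheta(2Z_\iota-\alpha)\,a_\iota$. Where $a_\iota\ne0$ we have $I_\iota=1$, so $Z_\iota\ge1$ and $Z_\iota\ge Z_{\iota'}+1$ for all $\iota'<\iota$. Consequently

$$\sum_\alpha a_{\iota\alpha}^2=a_\iota^2,\qquad a_{\iota\alpha}a_{\iota'\alpha}=0\quad(\iota\ne\iota'),\tag{3.10}$$

even if $\iota$ and $\iota'$ belong to different steps.

Group the indices $\alpha$ into *batches* $b=\lfloor\alpha/k\rfloor$. Let $z_q^b:M\to\mathbb C^k$ have the components

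$$\sum_{\iota\text{ in step }q}r_{q+3+3b,t}\;a_{\iota\alpha}\exp\big(\mathrm i\,\xi_\iota/r_{q+3+3b,t}\big),\qquad bk\le\alpha<(b+1)k,$$

where $t=t(\iota)$. Put $a=\tau^{-2}\rho_q$ and $\delta_b=r_{q+3+3b}$. Then $z_q^b=O(\tau a\delta_b;\delta_b)$.

For a constant $r$ and a real amplitude $A$, the map $rAe^{\mathrm i\xi/r}$ induces the tensor $A^2d\xi^2+r^2dA\otimes dA$. By (3.10) there are no cross terms between different $\iota$. The second summands are $O(\kappa^4\tau^{-4}\rho_q^2;\tau r_{q+1})$. Hence

$$\sum_bdz_q^b\cdot dz_q^b=\chi_q^2W+\text{negligible terms}.\tag{3.11}$$

On the support of $z_q^b$ we have

$$bk\le2N_{q+1}+1.\tag{3.12}$$

Since $N_{q+1}\le s+1+4J$ on $\Omega_q$, the number of batches is bounded by a constant. Also, all batches $b\ge1$ vanish on $\Omega_{q+1}$.

**The first batch.** Apply Lemma 3 to $u_q$, $z_q^0$ and $\chi_q^2w$, with scale $r_{q+2}$, weight $a$, $\mu=\kappa$ and $\epsilon=\kappa^{12}$. Its hypotheses follow from (I3) and $\rho\le\kappa^{15}$. The resulting increment satisfies $f_q=O(\tau a\delta_0;\delta_0)$.

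On $\Omega_q$ we have $u_q=u+\sum_{q'<q}f_{q'}$, with $\nabla^2f_{q'}=O(\tau B;r_{q'+3})$. Since $Q\tau\le\tau^{1/2}$, it follows that

$$|\nabla^{2+d}(u_q+f_q)|\le B\delta_0^{-d}=a\delta_0^{-1-d}\qquad(0\le d\le12).\tag{3.13}$$

We claim that the term $\nu z_q^0\cdot\nabla^2u_q$ in (3.2) is negligible. For $q'\le q$ we have $du_{q'}-du=O(\rho/\tau;r_{q+2})$. The frames $\nu(u_{q'})$ therefore agree with each other up to $O_3(\kappa^{12};r_{q+2})$. Summing (3.1) and using $\beta\le\kappa^{13}B$, we obtain

$$\nu(u_q)^{\mathsf T}\nabla^2u_q=\sum_{q'<q}\nabla^2z_{q'}^0+O_3(Q\kappa^{12}B;r_{q+2}).$$

By (3.10), $z_q^0\cdot\nabla^2z_{q'}^0=0$. The term in question is thus $O_3(Q\kappa^{12}a^2;r_{q+3})$, which proves the claim. The last term in (3.2) is negligible as well.

**The remaining batches.** For $b=1,2,\dots$ in turn, apply Lemma 3 to the current map and $z_q^b$. Use $w=0$, scale $\delta_{b-1}$, $\mu=\kappa^3$, and the same $a$ and $\epsilon$. The increment is $O(\tau a\delta_b;\delta_b)$, so the bound $a\delta_b^{-1-d}$ replaces that in (3.13) after batch $b$. This time we estimate the term $\nu z\cdot\nabla^2u$ directly. The deficit decreases by $dz_q^b\cdot dz_q^b$ up to an error

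$$e_b=O_3(\kappa^3a^2;\delta_b)=O_3(\tau^6\rho_{q+1}^2;\delta_b),\qquad\operatorname{supp}e_b\subset\operatorname{supp}z_q^b.$$

Let $u_{q+1}$ be the map after the last batch. By (3.9) and (3.11), on $\Omega_q$,

$$D(u_{q+1})=(1-\chi_q^2)D(u_q)+\chi_q^2D'-2\operatorname{sym}\big(d(\chi_q^2)\otimes w\big)+e+\sum_{b\ge1}e_b,\tag{3.14}$$

with $e$ negligible. On $\Omega_{q+1}$ this equals $D'+e$. Hence (3.7) and (I1) hold for $q+1$ with $\zeta'_j=\rho_{q+1}^2+L_j(e)$. Hypothesis (I3) is (3.13). This completes the induction.

**The new state.** Let $\tilde\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1/2,\infty)$. Put $u'=u_Q$ and

$$\rho'^2=\rho_0^2-\sum_{q<Q}\chi_q^2(\rho_q^2-\rho_{q+1}^2),\qquad N^*=\sum_{q<Q}\tilde\chi(\sigma_q)(N_{q+1}-N_q),\qquad\beta'=\kappa^{-20-6N^*/k}\beta.$$

Since $\chi_0=1$, we have $\rho'\le\rho_1$. Summing the increments now gives (3.3). It also shows that all intermediate maps satisfy $\operatorname{dist}(du,\mathcal O)\le1/2$.

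Fix $x\in M$. Let $q\le Q-1$ be the largest index with $x\in\Omega_q$. Let $b$ be the largest batch of step $q$ whose support contains $x$, with $b=0$ if there is none. Near $x$,

$$u'=u_{q+1},\qquad\rho'^2=(1-\chi_q^2)\rho_q^2+\chi_q^2\rho_{q+1}^2.$$

In particular $\kappa\rho_q\le\rho'\le\rho_q$, and a weighted geometric mean gives $\rho'^2\ge(1-\chi_q^2)^{3/4}\tau^5\rho_q^2$. By (3.6), the third term in (3.14) is at most

$$C(1-\chi_q^2)^{3/4}\tau^8\rho_q^2\le C\tau^3\rho'^2 .$$

Furthermore $|D'-\rho_{q+1}^2h|\le C\tau\rho_{q+1}^2$, and $|D(u_q)-\rho_q^2h|\le C\tau\rho_q^2$ if $q\ge1$. For $q=0$ the first term of (3.14) is absent. Thus $|D(u')-\rho'^2h|\le C\tau\rho'^2\le\eta\rho'^2$.

The estimates above also give, at $x$ and for the orders required in (A1)–(A3),

$$|\nabla\log\rho'|+|\nabla\log\beta'|\le\frac C{\delta_b},\qquad|\nabla^{2+d}u'|\le\frac{\kappa^{-2}\rho'}{\delta_b^{1+d}},\qquad|\nabla^dD(u')|\le\frac{C\kappa^{-2}\rho'^2}{\delta_b^{d}}.$$

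If $b\ge1$, then $N^*(x)\ge N_{q+1}(x)$. So (3.12) yields $3b\le6N^*/k+1$, which is trivial for $b=0$. Therefore

$$\rho'/\beta'\le C\kappa^{10+6N^*/k}r_q\le C\kappa^6\delta_b,$$

and $(u',\rho',\beta')$ is a state.

**Choice of the shifts.** All of the above holds for arbitrary shifts. Now take them independent and uniformly distributed. Let $X(x)$ be the number of families with $I_{qjt}(x)\ne0$. It is a sum of at most $2JQ$ independent Bernoulli variables, each with mean at most $2\tau$. Hence

$$\mathbb E\,\tau^{-X(x)/2}\le(1+2\tau^{1/2})^{2JQ}\le e^{4J}.$$

Since $N^*\le N_Q\le2X$ and $k\ge480p$, we have $\beta'^{2p}\le\tau^{-400p}\tau^{-X/2}\beta^{2p}$. On $\Omega_Q=\{N_Q<s\}$ we have $\rho'=\rho_Q\le\tau^Q\rho$, and outside this set $X\ge s/2$. Thus

$$\mathbb E\int_M\beta'^{2p}\le C\tau^{-400p}\int_M\beta^{2p},\qquad\mathbb E\operatorname{vol}\{\rho'>\tau^Q\rho\}\le C\tau^{s/4}.$$

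By Markov's inequality, some choice of shifts satisfies both bounds with $3C$ in place of $C$. This proves (3.4). ∎

### 3.3 The limit for vanishing deficit

We use the Nash–Kuiper theorem [12, 17] in the following form. If a closed manifold embeds smoothly in $\mathbb R^n$, then each of its Riemannian metrics is induced by a $C^1$ embedding in $\mathbb R^n$.

**Theorem 1.** *There are absolute constants $K,\theta$ with the following property. Let $M$ embed smoothly in $\mathbb R^n$, let $2\le p<\infty$, and let $l\ge n+Kp$. Then $(M,g)$ has a $C^1$ isometric embedding $u:M\to\mathbb R^l$ such that for every $r\in(0,1/2)$ there is a $W^{1,p}$ field $V_r$ with*

$$\sup_M|du-V_r|\le r,\qquad\|\nabla V_r\|_{L^p}\le C|\log r|^\theta,\tag{3.15}$$

*where $C$ does not depend on $r$.*

**Remark 1.** By (3.15), the $L^p$ modulus of continuity of $du$ in charts is $O(r|\log r|^\theta)$. Hence $u\in W^{\sigma,p}$ for every $\sigma<2$. Integrating along geodesics, and using the invariance of the measure on $SM$ under the geodesic flow, also gives

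$$\big\|\tfrac12u(\exp_xrv)+\tfrac12u(\exp_x(-rv))-u(x)\big\|_{L^p(SM)}\le Cr^2|\log r|^\theta .$$

Linear interpolation in latent space is thus second order accurate up to a power of the logarithm.

*Proof of Theorem 1.* Take $s=\lceil36000p\rceil$ and $k=2s+4$, so that $2k\le Kp$ with $K=150000$. Fix a small $\tau_0$, and put $\tau_{i+1}=\tau_i^{21/20}$ and $Q_i=\lfloor\tau_i^{-1/2}\rfloor$.

Let $\rho^{(0)}=\tau_0^{150}$. Apply the Nash–Kuiper theorem to $g-(\rho^{(0)})^2h$ and smooth the result. This gives a smooth embedding $u^{(0)}$ into $\mathbb R^n\times\{0\}$ that satisfies the first bound in (A3) and $\operatorname{dist}(du^{(0)},\mathcal O)\le1/8$. With any sufficiently large constant $\beta^{(0)}$ we obtain a state.

Apply Proposition 1 repeatedly, with parameter $\tau_i$ for the $i$-th state. This is allowed, because (3.3) gives $\rho^{(i+1)}\le\tau_i^{159}\le\tau_{i+1}^{150}$, and the increments $Y_i=du^{(i+1)}-du^{(i)}$ satisfy $\sum|Y_i|\le\sum\tau_i^{148}\le1/8$. The maps converge in $C^1$ to a map $u$ with $D(u)=0$.

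There is $d_0>0$ such that $u^{(0)}$ shrinks distances below $d_0$ by at most a factor of two. Since $u-u^{(0)}$ is $1/8$-Lipschitz, $u$ separates such pairs of points. Since $|u-u^{(0)}|\le1/\beta^{(0)}$, it separates all other pairs if $\beta^{(0)}$ is large. So $u$ is an embedding.

By (3.4) and $\prod_{i'\le i}\tau_{i'}\ge\tau_i^{21}$,

$$\|\beta^{(i+1)}\|_{L^{2p}}\le C\tau_i^{-4221}.$$

For $i\ge1$ put $t_i=e^{-Q_{i-1}}$. By (3.3) and (3.4), $|Y_i|\le t_i$ outside a set of volume $C\tau_{i-1}^{s/4}$. Truncate by $Y_i^\sharp=(1-t_i/|Y_i|)_+Y_i$. Then $|Y_i-Y_i^\sharp|\le t_i$. Also $|\nabla Y_i^\sharp|\le2\beta^{(i+1)}$, and $\nabla Y_i^\sharp$ vanishes almost everywhere on $\{|Y_i|\le t_i\}$. Hölder's inequality gives

$$\|\nabla Y_i^\sharp\|_{L^p}\le C\tau_i^{-4221}\tau_{i-1}^{s/(8p)}\le C\tau_{i-1}.$$

Given $r$, let $i_0\ge1$ be minimal with $2t_{i_0}\le r$, and set $V_r=du^{(i_0)}+\sum_{i\ge i_0}Y_i^\sharp$. Then

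$$|du-V_r|\le\sum_{i\ge i_0}t_i\le r,\qquad\|\nabla V_r\|_{L^p}\le C\tau_{i_0-1}^{-4221}.$$

Minimality of $i_0$ implies $\tau_{i_0-1}^{-1}\le C|\log r|^{21/10}$. This proves (3.15) with $\theta=9000$. ∎

**Corollary 1.** *If $M$ embeds smoothly in $\mathbb R^n$ and $l\ge n+2K$, then for small $\lambda$ there is a smooth embedding $\phi:M\to\mathbb R^l$ with*

$$\mathcal E_\lambda[\phi]\le C\lambda|\log\lambda|^{2\theta}.$$

*Proof.* Take $u$ from Theorem 1 with $p=2$. Mollify it at scale $r=\sqrt\lambda$ in finitely many charts, and glue with a fixed partition of unity. By (3.15), the result satisfies

$$\|d\phi-du\|_{L^2}\le Cr|\log r|^\theta,\qquad\|\nabla^2\phi\|_{L^2}\le C|\log r|^\theta .$$

The energy bound follows from (2.1). As $\lambda\to0$, the maps $\phi$ tend to $u$ in $C^1$, so they are eventually embeddings. ∎

## 4 Lower bounds on the bending

**Theorem 2.** *Let $x_0\in M$ and $l\ge m$. The following hold for small $\lambda$, with $c>0$ independent of $\lambda$.*

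1. *If $R(x_0)\notin\Sigma_{l-m}$, then $E_l(\lambda)\ge c\,\lambda|\log\lambda|$.*
2. *If $R(x_0)\notin\mathcal T_l$, then $E_l(\lambda)\ge c\,\lambda|\log\lambda|^{1+\varepsilon_m}$, where $\varepsilon_m>0$ depends only on $m$.*

**Remark 2.** By Otsuki's lemma [19], every tensor in $\Sigma_{m-2}$ has a plane of nonnegative sectional curvature. The first bound therefore applies whenever $l\le2m-2$ and $M$ has negative sectional curvature at some point.

*Proof of Theorem 2.* It suffices to consider $\phi$ with $\mathcal E_\lambda[\phi]\le\sqrt\lambda$. By (2.1), $\|D(\phi)\|_{L^1}\le C\lambda^{1/4}$.

Work in normal coordinates at $x_0$. Subtracting a constant and cutting off, we get $v\in H^2(\mathbb R^m,\mathbb R^l)$ with fixed compact support, with $dv=d\phi$ near the origin, and with

$$\|\partial^2v\|_{L^2}^2\le C(1+\|\nabla^2\phi\|_{L^2}^2).$$

Fix a small $r_0>0$. We consider points $|x|\le r_0$ and dyadic radii $\lambda^{1/(4m+12)}\le r\le r_0$. The number $S$ of these radii is comparable to $|\log\lambda|$.

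Let $\psi$ be a smooth even probability density with $\{\psi>0\}=B_2$, and let $\psi_r$ be its rescaling to radius $2r$. The infinite convolution $\Psi_r=\psi_r*\psi_{r/2}*\cdots$ is smooth, even and supported in $\overline B_{4r}$. Write $v_r=\Psi_r*v$ and $A_r=\partial^2v_r$. For a pair $(x,r)$ put $A=A_r(x)$, and define $\tilde v$ up to a constant by

$$dv(x+rz)=dv_r(x)+rAz+r\,d\tilde v(z).\tag{4.1}$$

Let $\alpha(x,r)=\|d\tilde v\|_{L^2(B_5)}$. For fixed $z\in B_5$, the operator sending $\partial^2v$ to $d\tilde v(z)$, viewed as a function of $x$, has Fourier multiplier bounded by $C\min(r|\xi|,(r|\xi|)^{-1})$. By Plancherel's theorem,

$$\sum_r\int\alpha(x,r)^2\,dx\le C\|\partial^2v\|_{L^2}^2.\tag{4.2}$$

Put $\tilde e(z)=r^{-2}D(\phi)(x+rz)$. Our choice of radii gives $\|\tilde e\|_{L^1(B_5)}\le Cr$. On $B_5$, identity (2.2) becomes

$$A\wedge A+2A\wedge\partial^2\tilde v+\mathcal R(d\tilde v\cdot d\tilde v)=\mathcal R(g)(x+rz)-\mathcal R(\tilde e).\tag{4.3}$$

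Fix a probability density $\zeta\in C_c^\infty(B_{1/2})$.

**Proof of the first bound.** Suppose that $\alpha=\alpha(x,r)\le1$, and put $A'=A+\int\zeta\,\partial^2\tilde v$. Then $|A'-A|\le C\alpha$. Testing (4.3) with $\zeta$ gives

$$|A'\wedge A'-R(x_0)|\le C(\alpha^2+r_0).$$

We show that $A'$ is nearly normal. Let $U_0=dv_r(x)$. By (4.1), the quadratic polynomial $(U_0+rAz)^{\mathsf T}(U_0+rAz)$ differs from $g(x)$ by at most $Cr(\alpha+r_0)$ in $L^1(B_5)$. The same bound then holds for its coefficients.

The constant coefficient shows that $U_0$ is nearly isometric. The linear coefficients determine $rU_0^{\mathsf T}A$ by the Christoffel formula, so $|U_0^{\mathsf T}A'|\le C(\alpha+r_0)$. Removing from $A'$ its component in the $m$-dimensional image of $U_0$, we find

$$\operatorname{dist}(R(x_0),\Sigma_{l-m})\le C(\alpha^2+r_0).$$

For small $r_0$, this forces $\alpha(x,r)\ge c$ for all pairs under consideration. By (4.2), $\|\partial^2v\|_{L^2}^2\ge cS$, as required.

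**Proof of the second bound.** Let $\sigma=\max(\sigma_0,\|\partial^2v\|_{L^2}^2/S)$, where $\sigma_0$ is a large constant. Choose a dyadic $\mu\in(\sigma^{-3}/2,\sigma^{-3}]$. Below, $C_m$ denotes exponents that depend only on $m$. Put

$$\alpha_\mu(x,r)=\mu^{-1}\|d\tilde v-d\tilde v_\mu\|_{L^2(B_1)}.$$

This quantity also satisfies (4.2), since its multiplier obeys the same bound with $\mu r$ in place of $r$. By Chebyshev's inequality, $\alpha,\alpha_\mu\le\sigma$ for at least half of the pairs $(x,r)$, in measure. Fix such a pair and set

$$\Delta(z)=\partial^2\tilde v_\mu(z)=A_{\mu r}(x+rz)-A .$$

Convolve (4.3) with $\Psi_\mu$, and subtract its convolution with $\Psi_1$ evaluated at zero. The term $A\wedge A$ cancels, and $\partial^2\tilde v_1(0)=0$. Together with the usual mollification estimates, this gives

$$|\Delta|+|\partial\Delta|+|A\wedge\Delta|\le\sigma^{C_m}\quad\text{on }B_1.\tag{4.4}$$

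Let $\mathcal L_A$ be the linear map $A'\mapsto A\wedge A'$, and let $\Pi$ be the orthogonal projection onto the complement of its image. By assumption, $|\Pi R(x_0)|\ge d_0>0$ with $d_0$ independent of $A$. Apply $\Pi$ to (4.3) and test with $\zeta$. The first two terms vanish. Replacing $\tilde v$ by $\tilde v_\mu$ in the third costs at most $C\mu\sigma^2\le C/\sigma$. For small $r_0$ and large $\sigma_0$ we obtain

$$\Big|\int\zeta\,\Pi(\Delta\wedge\Delta)\Big|\ge d_0/2 .$$

By (4.4), $|\Pi(\Delta\wedge\Delta)|\ge d_0/4$ on a ball $B'\subset B_1$ of volume at least $\sigma^{-C_m}$.

We measure this effect with $\Phi(A)$, the sum of the singular values of $\mathcal L_A$. This function is convex and grows at most linearly. It equals the maximum of $\langle U,\mathcal L_A\rangle$ over matrices $U$ of operator norm at most one. Choose a maximizer $U$ with the same image as $\mathcal L_A$. Then

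$$\Gamma(z):=\Phi(A+\Delta(z))-\Phi(A)-\langle U,\mathcal L_{\Delta(z)}\rangle\ge0 .$$

For $z\in B'$, let $\mathsf e,\mathsf f$ be the unit vectors along $\Delta$ and $\Pi(\Delta\wedge\Delta)$. Since $\mathsf f$ is orthogonal to the image of $U$, the matrix $U(I-t^2\mathsf e\mathsf e^{\mathsf T})+t\,\mathsf f\mathsf e^{\mathsf T}$ has norm at most one for $t\in[0,1]$. Using it as a competitor for $\Phi(A+\Delta)$ gives

$$|\Delta|\,\Gamma\ge t\,|\Pi(\Delta\wedge\Delta)|-t^2|(A+\Delta)\wedge\Delta| .$$

By (4.4), a suitable negative power $t$ of $\sigma$ yields $\Gamma\ge\sigma^{-C_m}$ on $B'$.

The probability density $\mathsf k=\psi_1*\psi_{1/2}*\cdots*\psi_{2\mu}$ satisfies $\mathsf k*\Psi_\mu=\Psi_1$, so $\int\mathsf k\Delta=0$. It is bounded below on $B_1$ uniformly in $\mu$, because the convolution of its factors after the first gives uniformly positive mass to $B_{1/2}$. Consequently

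$$\int\mathsf k(z)\,\Phi(A_{\mu r}(x+rz))\,dz-\Phi(A_r(x))=\int\mathsf k\,\Gamma\ge\sigma^{-C_m}.$$

By convexity, the left side is nonnegative for every other pair with $x\in\mathbb R^m$. Integrate over $\mathbb R^m$ and sum over our $S$ radii. The sum telescopes, leaving at most $\log_2(1/\mu)$ positive terms:

$$cS\sigma^{-C_m}\le\sum_r\int\big(\Phi(A_{\mu r})-\Phi(A_r)\big)\le C\log\sigma\,\|\partial^2v\|_{L^1}\le C\log\sigma\,\sqrt{\sigma S}.$$

Hence $\sigma\ge S^{\varepsilon_m}>\sigma_0$ for large $S$. This means $\|\partial^2v\|_{L^2}^2\ge S^{1+\varepsilon_m}$, which proves the claim. ∎

**Corollary 2.** *Let $2m+2K\le l<m(m-1)/12$. On every closed connected $m$-manifold, (1.1) holds for an open and dense set of smooth metrics.*

*Proof.* Every such manifold embeds smoothly in $\mathbb R^{2m}$ [20]. Now combine Corollary 1, Lemma 1 and Theorem 2. ∎

For these metrics there is no $H^2$ isometric immersion into $\mathbb R^l$, since it would give $E_l(\lambda)=O(\lambda)$. The Sobolev range $\sigma<2$ in Remark 1 is therefore optimal, and the logarithm in (3.15) cannot be removed.

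## 5 Some open questions

The true exponent of the logarithm in (1.1) remains unknown. Theorem 2 excludes the value one. A heuristic count suggests two: over $S$ dyadic scales, bounded overlap asks for walls of relative thickness $1/S$, and a ridge of that thickness costs bending of order $S$ per scale. We have proved neither of the corresponding bounds.

It would also be interesting to find the least number of additional dimensions in Corollary 1, and to decide whether $l=2m$ itself suffices. Finally, our competitors contain many nested scales. We do not know how large a neural network must be to attain a loss of this order.
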